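# Self-Calibrating Conformal Prediction by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-calibrating conformal prediction, introduced by van der Laan and Alaa (2024), pairs a calibrated point prediction with a prediction set whose coverage, given that prediction, is valid and nearly exact. We derive both halves of their coverage theorem from one count and one averaging identity. The proof uses no quantile regression, subgradients, or conditional law given the empirical distribution, and it allows tied scores. The same identity gives their point calibration theorem. We also reprove their $n^{-2/3}$ rate for the conformity scores, replacing metric entropy, localization and peeling by the maximum of a random walk with negative drift. The resulting bound has an explicit constant and is uniform over the imputed observation.

## 1 Introduction

A person acting on a model's prediction needs to know how far off it may be. Conformal prediction answers with a set that contains the outcome with prescribed probability, assuming only exchangeability (Vovk et al., 2005; Lei et al., 2018). That probability is an average over all predictions the model might make, so it can misstate the risk attached to the prediction at hand.

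The prediction should also be calibrated: among the cases that receive a given prediction, the mean outcome should equal it. Venn-Abers predictors obtain this property from isotonic regression (Vovk and Petej, 2014). Van der Laan and Alaa (2024), cited below as LA, joined the two ideas in *self-calibrating conformal prediction* (SC-CP). Their main result, Theorem 4.2, bounds coverage from both sides, conditionally on the calibrated prediction. Their proof recasts the algorithm as quantile regression over a random function class, derives subgradient equations, and tests these against a separate weight function for each bound.

We show that the definition of a quantile suffices. In each block of the isotonic fit, the number of uncovered points is at most $\alpha$ times the block size, and it falls short by at most the number of points on the threshold. Averaging the first inequality gives conditional validity. The conditional coverage error therefore has one sign, so its mean absolute value is just the marginal error, which the second inequality bounds. We also give elementary proofs of LA's other two theorems. Section 4.1 separates the known ingredients from what we add.

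## 2 Problem setup

### 2.1 Notation

The calibration sample is $\mathcal C_n=\{(X_i,Y_i)\}_{i=1}^n$ and the test point is $(X_{n+1},Y_{n+1})$. Each observation has law $P$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y\subset\mathbb R$. The model $f:\mathcal X\to\mathbb R$ is a fixed measurable function; if it was trained on independent data, we condition on those data. Fix $\alpha\in(0,1)$, and let $\Theta$ be the set of nondecreasing functions on $\mathbb R$.

### 2.2 Calibration and prediction-conditional validity

For a point prediction $V$ and a prediction set $\widehat C$, LA ask that, almost surely,

$$\text{(i)}\quad \mathbb E[Y_{n+1}\mid V]=V,\qquad\qquad \text{(ii)}\quad \mathbb P(Y_{n+1}\in\widehat C\mid V)\ge 1-\alpha .$$

The choice $\widehat C=\mathcal Y$ satisfies (ii), so it also matters by how much the coverage exceeds $1-\alpha$.

## 3 Self-calibrating conformal prediction, block by block

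### 3.1 Preliminaries on empirical quantiles

A number $q$ is a *$(1-\alpha)$-quantile* of a nonempty finite family $(s_i)_{i\in B}$ if

$$\#\{i\in B:s_i>q\}\ \le\ \alpha|B|\ \le\ \#\{i\in B:s_i\ge q\}.\tag{1}$$

These numbers form a nonempty compact interval. We select one by any measurable rule that ignores the order of the family. Order-dependent rules are treated in the appendix.

LA also express this quantile as a minimizer of pinball loss. The definitions agree, since (1) says that $\sum_i\{(1-\alpha)(s_i-q)_++\alpha(q-s_i)_+\}$ has nonnegative right derivative and nonpositive left derivative at $q$. The loss printed in LA interchanges the two weights; we follow their text, which specifies the level $1-\alpha$.

### 3.2 The procedure

> **Algorithm 1 (SC-CP, due to LA).** Given a context $x$, do the following for each $y\in\mathcal Y$.
>
> 1. Append $(x,y)$ to $\mathcal C_n$. Let $\theta_n^{(x,y)}\in\Theta$ minimize the sum of $\{y'-\theta(f(x'))\}^2$ over the $n+1$ points $(x',y')$, and put $f_n^{(x,y)}=\theta_n^{(x,y)}\circ f$.
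> 2. Score each point by $S_n^{(x,y)}(x',y')=|y'-f_n^{(x,y)}(x')|$.
> 3. Let $\rho_n^{(x,y)}(x)$ be the $(1-\alpha)$-quantile of the scores of the points, including $(x,y)$, whose fitted value is $f_n^{(x,y)}(x)$.
>
> Return the multi-prediction $\{f_n^{(x,y)}(x):y\in\mathcal Y\}$ and the set $\widehat C_{n+1}(x)=\{y\in\mathcal Y:S_n^{(x,y)}(x,y)\le\rho_n^{(x,y)}(x)\}$.

### 3.3 The oracle blocks

As in LA, consider the oracle run with $(x,y)=(X_{n+1},Y_{n+1})$. For $1\le i\le n+1$, write

$$V_i=f_n^{(X_{n+1},Y_{n+1})}(X_i),\qquad S_i=|Y_i-V_i|.$$

A *block* is a nonempty set $\{i:V_i=v\}$. Let $\rho_i$ be the selected quantile of the scores in the block containing $i$. The multi-prediction at $X_{n+1}$ contains $V_{n+1}$, and

$$Y_{n+1}\notin\widehat C_{n+1}(X_{n+1})\iff S_{n+1}>\rho_{n+1}.\tag{2}$$

The vector $(V_i)$ is the unique Euclidean projection of $(Y_i)$ onto the closed convex cone $\{v:v_i\le v_j\text{ whenever }f(X_i)\le f(X_j)\}$. Permuting the data therefore permutes the tuples $(Y_i,V_i,S_i,\rho_i)$. In particular, **for exchangeable data these tuples are identically distributed**. This is our only use of exchangeability.

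## 4 Theoretical guarantees

We number the theorems and conditions as in LA, and give the proofs in Appendix A. The first result establishes (i).

- **C1)** *Exchangeability:* the law of the $n+1$ observations is invariant under permutations.
- **C2)** *Integrability:* $E_P|Y|<\infty$.

**Theorem 4.1 (Point calibration).** *Under C1 and C2, $\mathbb E[Y_{n+1}\mid V_{n+1}]=V_{n+1}$ almost surely.*

LA assume a second moment. Gavrilopoulos and Ziegel (2026) showed that a first moment suffices.

The main theorem establishes (ii) and bounds the excess coverage. Let $N$ be the number of blocks, and let $K=\#\{i:S_i=\rho_i\}$. Below, $\operatorname{polylog}(n)$ is a given sequence of polylogarithmic growth.

- **C3)** *No ties:* $S_1,\dots,S_{n+1}$ are distinct almost surely.
- **C4)** *Few segments:* the oracle fit has at most $n^{1/3}\operatorname{polylog}(n)$ constant segments.

**Theorem 4.2 (Prediction-conditional coverage).** *Under C1,*

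$$\mathbb P\big(Y_{n+1}\in\widehat C_{n+1}(X_{n+1})\mid V_{n+1}\big)\ge1-\alpha\quad\text{almost surely},\tag{3}$$

*and*

$$\mathbb E\Big|\alpha-\mathbb P\big(Y_{n+1}\notin\widehat C_{n+1}(X_{n+1})\mid V_{n+1}\big)\Big|\le\frac{\mathbb E[K]}{n+1}.\tag{4}$$

*Under C3, the right side is at most $\mathbb E[N]/(n+1)$. Under C3 and C4, it is at most $\operatorname{polylog}(n)/n^{2/3}$.*

This contains LA's theorem and the bound in terms of $\mathbb E[N]$ that they record after it. Keeping $K$ in the statement is useful, because C3 can fail even for Gaussian outcomes (Section 5).

The last result compares the fitted scores with their population counterpart.

- **C5)** *Independence:* the observations are i.i.d.
- **C6)** *Boundedness:* $\mathcal Y$ lies in a closed interval of finite length $D$.

Let $\theta_0\in\Theta$ minimize $E_P\{Y-\theta(f(X))\}^2$, and put $S_{\theta_0}(x',y')=|y'-\theta_0(f(x'))|$. As in LA's proof, the fits are bounded like the outcomes: we take $\theta_0$ and $\theta_n^{(x,y)}$ to have values in the interval of C6. Clipping to that interval cannot increase the loss, and $\theta_0$ exists by Helly's selection theorem. Away from the data, $\theta_n^{(x,y)}$ may be any nondecreasing extension with values in the interval.

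**Theorem 4.3 (Convergence of the scores).** *Under C5 and C6, there is a random variable $\Delta_n$, determined by $\mathcal C_n$, with $\mathbb E[\Delta_n]\le90D^2n^{-2/3}$ and such that, for all $(x,y)\in\mathcal X\times\mathcal Y$,*

$$\int\{S_n^{(x,y)}-S_{\theta_0}\}^2\,dP\ \le\ \int\{f_n^{(x,y)}-\theta_0\circ f\}^2\,dP\ \le\ \Delta_n .$$

Markov's inequality gives LA's conclusion that the first integral is $O_p(n^{-2/3})$. The function $t\mapsto E_P[Y\mid f(X)=t]$ need not be monotone, and $f(X)$ may have atoms.

**Limitations.** As in LA, the prediction $V_{n+1}$ depends on the unseen outcome, and C4 is assumed rather than derived. We have not optimized the constant in Theorem 4.3.

### 4.1 Related work

Passing from a symmetric in-sample property to the test point is the principle behind Venn and Mondrian conformal predictors (Vovk et al., 2005). Lemma A.1 is a form of that principle, and we do not claim it as new. Allen et al. (2025) develop it for predictive distributions and show that binning gives auto-calibration, from which (3) can be deduced. Theorem 4.1 has been extended or reproved by van der Laan and Alaa (2025), Petej and Vovk (2026), and Gavrilopoulos and Ziegel (2026). The last of these use the conditional law of the test point given the empirical distribution (Angelopoulos et al., 2024, Proposition 2.2).

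For (3) and Theorem 4.1 alone, our saving over these arguments is modest: we need neither a predictive distribution nor that conditional law. The larger saving concerns the two-sided theorem. The only earlier proof we know is LA's, which adapts the subgradient method of Gibbs et al. (2025). Both of those papers count the scores on the threshold, as we do. Here the count comes directly from (1), and (3) reduces the deviation bound to a marginal calculation of the kind in Lei et al. (2018).

LA's proof of Theorem 4.3 uses the metric entropy of monotone functions, a local maximal inequality for empirical processes, and peeling. Ours needs none of these. It combines the classical level-set inequalities of isotonic regression (Barlow et al., 1972) with symmetrization that retains a negative offset, an idea we take from Liang et al. (2015). The closest earlier argument we know is that of Zhang (2002), who bounds isotonic risk at the design points through maximal inequalities for partial sums. Our version treats population loss under an arbitrary random design, with misspecification and an imputed point.

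## 5 Extensions

**Other groupings and scores.** The proof of (3) and (4) uses nothing about isotonic regression beyond symmetry. It applies to any real labels $V_i$ and scores $S_i$ that are permuted along with the data.

**Continuous outcomes.** A block of size two always has two equal scores, because its fitted value is the mean of its outcomes (see the proof of Theorem 4.1). Such blocks occur in ordinary models. Suppose the data are i.i.d., $f(X)$ has no atoms, and $Y$ equals $f(X)$ plus independent Gaussian noise. Index the outcomes in increasing order of $f(X_i)$. With positive probability, $Y_{(2)}<Y_{(1)}<Y_{(j)}$ for all $j\ge3$. Fitting the first two points and the others separately then gives a nondecreasing, hence optimal, fit in which the first two form a block. So C3 fails.

Inequality (4) still gives a useful bound. Suppose $(Y_1,\dots,Y_{n+1})$ has a Lebesgue density. A tie between $i\ne j$ in a block $B$ forces

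$$Y_i=Y_j\qquad\text{or}\qquad Y_i+Y_j=\frac2{|B|}\sum_{k\in B}Y_k .$$

For $|B|\ge3$, these equations define finitely many proper hyperplanes, which together have probability zero. Thus $K\le2N$ almost surely, and under C1 the left side of (4) is at most $2\,\mathbb E[N]/(n+1)$, without C3.

## Appendix A: Proofs

### A.1 Calibration and coverage

**Lemma A.1.** *Let $(V_i,W_i)$, $1\le i\le n+1$, be identically distributed, with $W_i$ integrable. If $\sum_{i\in B}W_i\ge0$ for every block $B$, then $\mathbb E[W_{n+1}\mid V_{n+1}]\ge0$ almost surely.*

*Proof.* For every Borel set $A$, the set $\{i:V_i\in A\}$ is a union of blocks. Hence

$$(n+1)\,\mathbb E\big[W_{n+1}1\{V_{n+1}\in A\}\big]=\mathbb E\sum_{i:\,V_i\in A}W_i\ \ge\ 0.\qquad\square$$

**Proof of Theorem 4.1.** A small shift of one block's fitted value, in either direction, preserves the order constraints. By optimality, that value is the mean of the block's outcomes. So $Y_i-V_i$ sums to zero on each block, and it is integrable because $|V_i|\le\sum_j|Y_j|$. Apply Lemma A.1 with $W_i=Y_i-V_i$ and with $W_i=V_i-Y_i$. $\square$

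**Proof of Theorem 4.2.** Put $W_i=\alpha-1\{S_i>\rho_i\}$. On each block $B$, definition (1) reads

$$0\ \le\ \sum_{i\in B}W_i\ \le\ \#\{i\in B:S_i=\rho_i\}.\tag{5}$$

The left inequality and Lemma A.1 give $\mathbb E[W_{n+1}\mid V_{n+1}]\ge0$, which is (3) by (2). We may therefore drop the absolute value in (4). Summing the right inequality of (5) over blocks gives

$$\mathbb E\big|\mathbb E[W_{n+1}\mid V_{n+1}]\big|=\mathbb E[W_{n+1}]=\frac1{n+1}\,\mathbb E\sum_{i=1}^{n+1}W_i\le\frac{\mathbb E[K]}{n+1}.$$

Under C3, each block contributes at most one to $K$, so $K\le N$. Under C4, $N\le n^{1/3}\operatorname{polylog}(n)$. $\square$

*Order-dependent quantile rules.* The set produced by any measurable rule lies between those produced by the smallest and the largest quantile, and both of these rules ignore order. So (3) follows from the theorem for the smallest quantile. Then (4) follows from the theorem for the largest, with $K$ computed for that rule. The bounds under C3 and C4 are unchanged.

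### A.2 Convergence of the scores

The case $D=0$ is trivial, so rescale the outcomes and fits to lie in $[0,1]$. Write $T=f(X)$ and $T_i=f(X_i)$. Regard $P$ as the law of $(T,Y)$, and let $\mu$ be the law of $T$. A set $U\subset\mathbb R$ is *upper* if $1_U$ is nondecreasing, and a *lower* set is the complement of an upper set.

The first lemma shows that where the empirical fit is high and the population fit is low, the sample and population means of $Y$ must disagree. The second limits the mass of a set on which they can do so.

**Lemma A.2.** *Let $Q$ be a finite measure on $\mathbb R\times[0,1]$, and let $\theta:\mathbb R\to[0,1]$ minimize $\int\{z-\theta(t)\}^2\,dQ(t,z)$ over $\Theta$. For every $a\in\mathbb R$, upper set $U$ and lower set $L$,*

$$\int(z-a)1\{t\in U,\ \theta(t)<a\}\,dQ\ \le\ 0\ \le\ \int(z-a)1\{t\in L,\ \theta(t)>a\}\,dQ .$$

*Proof.* For $\eta>0$, let $d_\eta=1_U\min\{\eta,(a-\theta)_+\}$. The function $\theta+d_\eta$ equals $\theta$ off $U$ and $\max\{\theta,\min(\theta+\eta,a)\}$ on $U$, so it is nondecreasing. Comparing its loss with that of $\theta$ gives

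$$2\int(z-\theta)\,d_\eta\,dQ\le\int d_\eta^2\,dQ=O(\eta^2).$$

Divide by $\eta$ and let $\eta\downarrow0$. Bounded convergence yields $\int(z-\theta)1\{t\in U,\ \theta<a\}\,dQ\le0$. On this set $z-a\le z-\theta$, which proves the first inequality. The second follows by the reflection $(t,z)\mapsto(-t,1-z)$, which replaces $\theta(t)$ by $1-\theta(-t)$. $\square$

**Lemma A.3.** *Let $(T_i,H_i)$, $1\le i\le n$, be independent copies of $(T,H)$, with $|H|\le1$. Fix a lower set $L$ and $\gamma>0$, and let $J$ range over the sets $U\cap L$ with $U$ upper. Then*

$$G=\sup_J\Big\{\sum_{i=1}^n(H_i-\gamma)1_J(T_i)-n\,\mathbb E\big[(H+\gamma)1_J(T)\big]\Big\}$$

*satisfies $\mathbb E[G]\le1/\gamma$.*

*Proof.* Every $1_U$ is a pointwise limit of indicators $1_{[q,\infty)}$ with $q$ rational. Thus the suprema here reduce to countable ones and are measurable. For an independent copy $(T_i',H_i')_{i\le n}$ of the sample, Jensen's inequality gives

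$$\mathbb E[G]\le\mathbb E\sup_J\sum_{i=1}^n\big\{(H_i-\gamma)1_J(T_i)+(-H_i'-\gamma)1_J(T_i')\big\}.$$

Swapping the $i$th observation with its copy has the same effect on this sum as negating $H_i$ and $H_i'$. We may therefore multiply both by $\varepsilon_i$, where the $\varepsilon_i$ are independent uniform signs. Splitting the supremum gives $\mathbb E[G]\le2\,\mathbb E[M]$, where

$$M=\sup_J\sum_{i=1}^n(\varepsilon_iH_i-\gamma)1_J(T_i).$$

Condition on the sample, and list the points with $T_i\in L$ in decreasing order of $T_i$. Each $J$ selects an initial segment of this list. Hence $M\le\max_kZ_k$, where $Z_0=0$ and $Z_k$ is the sum of the first $k$ terms $\varepsilon_iH_i-\gamma$. Since $\cosh(2\gamma H_i)\le e^{2\gamma^2}$, the process $e^{2\gamma Z_k}$ is a nonnegative supermartingale starting at $1$. Stopping it when $Z_k$ first reaches $s>0$ gives $\mathbb P(M\ge s)\le e^{-2\gamma s}$. Integrating over $s$ gives $\mathbb E[M]\le1/(2\gamma)$. $\square$

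**Proof of Theorem 4.3.** The first inequality is the reverse triangle inequality. For the second, write $\theta_n=\theta_n^{(x,y)}$. Fix $\gamma\in(0,1/4]$ and $c\in[0,1]$, and put

$$U=\{\theta_n>c+\gamma\},\qquad L=\{\theta_0<c-2\gamma\},\qquad J_c=U\cap L .$$

Here $U$ is upper, and $L$ is lower and nonrandom. Apply the right inequality of Lemma A.2 to $\theta_n$ and the counting measure of the augmented sample, with $a=c+\gamma$. The imputed point contributes at most $1$, so

$$\sum_{i=1}^n(Y_i-c-\gamma)1_{J_c}(T_i)\ge-1 .$$

Apply the left inequality to $\theta_0$ and $P$, with $a=c-2\gamma$ and the realized set $U$. After rearranging, it says

$$-n\int(z-c+\gamma)1_{J_c}(t)\,dP(t,z)\ge n\gamma\,\mu(J_c).$$

Adding the two displays gives $n\gamma\,\mu(J_c)\le1+G_{c,\gamma}$, where $G_{c,\gamma}$ is the variable of Lemma A.3 for this $L$ and $H=Y-c$.

If $\theta_n(t)-\theta_0(t)>4\gamma$, then $t\in J_c$ for all $c$ in $(\theta_0(t)+2\gamma,\ \theta_n(t)-\gamma)$, a subinterval of $[0,1]$ of length greater than $\gamma$. By Tonelli's theorem,

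$$\mu(\theta_n-\theta_0>4\gamma)\le\frac1\gamma\int_0^1\mu(J_c)\,dc\le\frac1{n\gamma^2}\int_0^1(1+G_{c,\gamma})\,dc .$$

The right side does not depend on $(x,y)$. By Lemma A.3, its expectation is at most $(1+\gamma)/(n\gamma^3)\le80/(nu^3)$, where $u=4\gamma$. Reflection gives the same bound for $\theta_0-\theta_n$. Thus, for $0<u\le1$,

$$\mu(|\theta_n-\theta_0|>u)\le R_u,\qquad\mathbb E[R_u]\le\frac{160}{nu^3},$$

where $R_u$ is a jointly measurable function of $u$ and $\mathcal C_n$. Set $\Delta_n=\int_0^12u\min(1,R_u)\,du$. Then $\int(\theta_n-\theta_0)^2\,d\mu\le\Delta_n$ for every $(x,y)$, and

$$\mathbb E[\Delta_n]\le\int_0^\infty2u\min\Big(1,\frac{160}{nu^3}\Big)\,du=3\Big(\frac{160}n\Big)^{2/3}<90\,n^{-2/3}.$$

Undoing the rescaling multiplies the bound by $D^2$. $\square$
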